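\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\title{Staggered discontinuous Galerkin pressure matrices of arbitrary degree on uniform Cartesian grids: spurious modes and the sharp exponential rate of ill-conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the pressure matrices of the staggered discontinuous Galerkin method for the incompressible Navier-Stokes equations, with polynomials of degree $p$ on a uniform grid of $n^k$ cubes. Dumbser, Fambri, Furci, Mazza, Serra-Capizzano and Tavelli found a condition number of order $n^2$ for $k=p=2$. We treat every $k$ and $p$ and determine the exact exponential rate in the degree.

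In an orthonormal or Gauss-Legendre nodal basis, the condition number equals $e^{o(p)}(n^2+\Gamma^p)$ for even $p$ and $e^{o(p)}n^2\Gamma^p$ for odd $p$. Here $\Gamma=m/(1-m)=4.7509\ldots$, where $m$ solves the equation $\mathbf K(m)=2\mathbf E(m)$ between complete elliptic integrals. The estimates are uniform in $n\ge p+3$ for pressure boundary conditions imposed by a nonnegative, polynomially bounded boundary correction. For periodic conditions they are uniform in $n\ge2$, on the complement of the kernel. We also find the limits of the lowest eigenvalues for fixed $p$, which include $2^k-1$ spurious families when $p$ is odd, and the spectral distribution as $n,p\to\infty$, which has an atom of mass $3^{-k}$ at zero.
\end{abstract}

\section{Introduction}

A semi-implicit discretization of the incompressible Navier-Stokes equations
\[
\nabla\cdot\mathbf v=0,\qquad
\partial_t\mathbf v+\nabla\cdot(\mathbf v\otimes\mathbf v)+\nabla q=\nabla\cdot(\nu\nabla\mathbf v)
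\]
has to solve a linear system for the pressure $q$ at each time step. In the discontinuous Galerkin (DG) scheme of Fambri and Dumbser \cite{FD}, pressure and velocity are piecewise polynomials of the same degree $p$ on Cartesian grids shifted by half a cell. The pressure matrix is symmetric and positive semidefinite, and it couples only adjacent cells. The scheme is meant for high degrees, and was run in \cite{FD} up to $p=11$.

Dumbser et al.\ \cite{DFFMST} wrote this matrix as a multilevel block Toeplitz matrix plus a boundary correction and obtained its spectral distribution for fixed $p$. In dimension $k=2$ and for $p=2$, they checked numerically that the smallest eigenvalue of the symbol has a zero of order two. They deduced that the conditioning is quadratic in the number $n$ of cells per direction. For general $k$ and $p$ they forecast a condition number of about $c(p+1)^2n^2$.

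Later work on these matrices keeps the degree fixed: see \cite{DFFSS} for multigrid with $p=2$ and \cite{MSST} for channel flows. The same discrete derivative occurs in DG methods on overlapping meshes. There its norm is known to grow at most linearly in $p$ \cite{RL,AZHL}. A loss of accuracy for odd degrees was observed in \cite{DYC} and was traced to a nonphysical mode by Fourier analysis at low degree in \cite{CY}. We know of no earlier estimate of the lower end of the spectrum that is explicit in $p$.

This paper gives such estimates, with matching upper and lower exponential rates. The order $n^2$ is correct for every fixed $k$ and $p$. However, in an orthonormal or Gauss-Legendre basis the constant $c$ cannot be independent of $p$. Up to factors $e^{o(p)}$, the condition number is
\[
n^2+\Gamma^p\quad(p\text{ even}),\qquad n^2\,\Gamma^p\quad(p\text{ odd}),\qquad \Gamma=4.7509\ldots
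\]
This holds for $n\ge p+3$ under the boundary assumption (B) of Section \ref{ss:setting}, and for $n\ge2$, off the kernel, in the periodic case. The small eigenvalues are not a few outliers: as $n,p\to\infty$, a proportion arbitrarily close to $3^{-k}$ of the spectrum is exponentially small in $p$.

The proof writes the inverse of the symbol as an average over a biorthogonal ensemble in the sense of \cite{Bor}, and solves the associated equilibrium problem by a conformal map. Several tools are borrowed. Locating the zeros of a determinant by total positivity is a device from cardinal spline interpolation \cite{LS,Mic}. The concentration argument follows the usual one for logarithmic gases \cite{BG}. Theorem \ref{th:low} is a block analogue of the asymptotics of Kac, Murdock and Szeg\H o \cite{KMS}. The elliptic equation that defines $\Gamma$ also defines Halphen's constant in rational approximation \cite{GR}, although we use no result from that theory.

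Section \ref{s:over} recalls the scheme. Section \ref{s:spec} states and proves the results. Section \ref{s:num} works out low degrees, and Section \ref{s:concl} lists what remains open.

\section{Overview}\label{s:over}

Let $p\ge1$ and let $\PP_p$ be the space of complex polynomials of degree at most $p$ on $[-1,1]$. Put
\[
(u,v)=\frac12\int_{-1}^1uv\,dt,\qquad \|u\|^2=(u,\bar u).
\]
Operators on $\PP_p$ are identified with their matrices in the orthonormal Legendre basis $\phi_0,\dots,\phi_p$. Other bases are discussed in Section \ref{ss:var}. We scale the mesh size and the time step to $1$.

In one dimension the main cells are $[j-\frac12,j+\frac12]$ and the dual cells are $[j,j+1]$. Each is mapped affinely onto $[-1,1]$, so a pressure is a sequence $q=(q_j)$ in $\PP_p$. Its discrete gradient is obtained by testing the distributional derivative against polynomials on the dual cells. This gives $(Gq)_j=Rq_{j+1}-Lq_j$, where \cite[(20)]{FD}
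\begin{equation}\label{RL}
\begin{split}
(Ru,v)&=u(-1)v(0)+\int_{-1}^0u'(t)v(t+1)\,dt,\\
(Lu,v)&=u(1)v(0)-\int_0^1u'(t)v(t-1)\,dt .
\end{split}
\end{equation}
The pressure operator is $G^*G$. With $z=e^{-\ii\theta}$ and $\hat q=\sum_jq_jz^{-j}$ we have $\widehat{Gq}=g(z)\hat q$, where $g(z)=zR-L$. The symbol of $G^*G$ is therefore
\[
f_1(\theta)=g(z)^*g(z).
\]
In $k$ dimensions each velocity component is staggered in its own direction only, and the symbol is the Kronecker sum
\[
f(\theta_1,\dots,\theta_k)=\sum_{i=1}^kI^{\otimes(i-1)}\otimes f_1(\theta_i)\otimes I^{\otimes(k-i)} .
\]

\section{Spectral analysis}\label{s:spec}

We address three questions:
\begin{itemize}
\item the conditioning, jointly in $n$ and $p$;
\item the asymptotics of the lowest eigenvalues for fixed $p$;
\item the spectral distribution when the degree grows.
\end{itemize}

\subsection{Problem setting}\label{ss:setting}

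Take $n\ge2$ cells per direction, so that the matrix size is $N=(p+1)^kn^k$. Periodic conditions give the block circulant matrix $C_{\mathbf n}(f)$, whose eigenvalues are those of the matrices $f(2\pi\mathbf r/n)$, $\mathbf r\in\{0,\dots,n-1\}^k$. Pressure boundary conditions give
\[
K_N=T_{\mathbf n}(f)+E_{\mathbf n},
\]
where $T_{\mathbf n}(f)$ is the $k$-level block Toeplitz matrix generated by $f$. Throughout we assume the following.
\begin{itemize}
\item[(B)] $E_{\mathbf n}$ is positive semidefinite, its rows and columns vanish for all cells not touching the boundary, and $\|E_{\mathbf n}\|\le C_0p^4$ with $C_0$ independent of $n$ and $p$.
\end{itemize}
The norm bound is used only for the largest eigenvalue. The other two properties are verified in \cite{DFFMST} for the matrices considered there, with $k=p=2$.

Assumption (B) holds for all $k$ and $p$ if the pressure is extended by zero, since then $E_{\mathbf n}=0$. It also holds if the dual cells are cut at the boundary. In that case $\|Ru\|^2=\sup_v|(Ru,v)|^2/\|v\|^2$ is replaced in the first cell by the same supremum with $\frac12\int_0^1|v|^2$ in the denominator. This is larger, and it is $O(p^4)\|u\|^2$ by F1 below. The last cell is symmetric, and $E_{\mathbf n}$ is the Kronecker sum of these corrections.

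Let
\[
\mathbf K(m)=\int_0^{\pi/2}(1-m\sin^2\varphi)^{-1/2}d\varphi,\qquad
\mathbf E(m)=\int_0^{\pi/2}(1-m\sin^2\varphi)^{1/2}d\varphi .
\]
The function $\mathbf K-2\mathbf E$ increases from $-\pi/2$ to $\infty$ on $[0,1)$. Let $m_*=0.826114\ldots$ be its zero, and set
\[
\Gamma=\frac{m_*}{1-m_*}=4.7509\ldots
\]
Eigenvalues $\lambda_1\le\lambda_2\le\cdots$ are counted with multiplicity. The symbol $o(p)$ denotes a quantity bounded in modulus by $p\varepsilon_p$, where the sequence $\varepsilon_p\to0$ depends at most on $k$ and $C_0$.

\begin{Theorem}\label{th:main}
Let $k,p\ge1$. Let $\lambda_*$ be either the smallest eigenvalue of $K_N$, under (B) and with $n\ge p+3$, or the smallest nonzero eigenvalue of $C_{\mathbf n}(f)$, with $n\ge2$. For every $\varepsilon>0$ there is $C=C(k,\varepsilon)$ such that
\begin{align*}
C^{-1}\big(n^2+\Gamma^{(1-\varepsilon)p}\big)&\le\lambda_*^{-1}\le C\big(n^2+\Gamma^{(1+\varepsilon)p}\big)&&\text{if $p$ is even},\\
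C^{-1}n^2\,\Gamma^{(1-\varepsilon)p}&\le\lambda_*^{-1}\le Cn^2\,\Gamma^{(1+\varepsilon)p}&&\text{if $p$ is odd}.
\end{align*}
The upper bounds hold for all $n\ge2$ in both cases. In the stated ranges of $n$, the condition number $\lambda_{\max}/\lambda_*$ equals $e^{o(p)}(n^2+\Gamma^p)$ for even $p$ and $e^{o(p)}n^2\Gamma^p$ for odd $p$. The kernel of $C_{\mathbf n}(f)$ has dimension $1$ for even $p$ and $2^k$ for odd $p$.
\end{Theorem}

For odd $p$ we shall see that there is a unique monic odd polynomial $s_p$ of degree $p$ with
\begin{equation}\label{sp}
\int_0^1s_p'(t)(1-t)^j\,dt=0,\qquad j=2,4,\dots,p-1 .
\end{equation}
Put
\[
c_p=\Big|\int_0^1s_p'(t)s_p(1-t)\,dt\Big|\Big/\int_0^1s_p(t)^2\,dt .
\]

\begin{Theorem}\label{th:low}
Assume (B) and fix $k,p,j\ge1$. As $n\to\infty$, $n^2\lambda_j(K_N)$ tends to the $j$-th smallest member of the family
\[
\pi^2\sum_{i=1}^kl_i^2\quad(p\text{ even}),\qquad
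\pi^2\sum_{i=1}^kc_p^{2e_i}l_i^2\quad(p\text{ odd}),
\]
indexed by the integers $l_i\ge1$ and, for odd $p$, by $e_i\in\{0,1\}$. Moreover $c_p>0$, and $c_p^2=\Gamma^{-p+o(p)}$ along the odd integers.
\end{Theorem}

Thus even degrees reproduce the Dirichlet spectrum of the unit cube, while odd degrees add $2^k-1$ spurious families. For the last result, define a probability measure on $[0,2/\sqrt3]$ by
\[
\mathfrak m=\frac13\,\delta_0+\frac4\pi\Big(\frac12-\sqrt{\max(0,1-\eta^{-2})}\Big)d\eta .
\]

\begin{Theorem}\label{th:weyl}
Assume (B) and fix $k$. For every continuous $F$ with compact support,
\[
\lim_{\min(n,p)\to\infty}\frac1N\sum_{j=1}^NF\Big(\frac{\lambda_j(K_N)}{4p^2}\Big)=\int F(\eta_1^2+\dots+\eta_k^2)\,d\mathfrak m(\eta_1)\cdots d\mathfrak m(\eta_k).
\]
For every $\varepsilon>0$ there is $c>0$ such that, for all large $n$ and $p$, at least $(3^{-k}-\varepsilon)N$ eigenvalues of $K_N$ are at most $e^{-cp}$. Both statements hold for $C_{\mathbf n}(f)$ as $p\to\infty$, uniformly in $n$.
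\end{Theorem}

The first statement shows that the constant $3^{-k}$ in the second is optimal.

\subsection{Background and definitions}

For $\mathbf t=(t_1,\dots,t_r)$ let $\Delta(\mathbf t)=\prod_{i<j}(t_j-t_i)$. For a measure $\nu$ let $I(\nu)=\iint\log|s-t|\,d\nu(s)\,d\nu(t)$. We use the following classical facts.

\begin{description}
\item[F1] (Inverse inequalities.) For $u\in\PP_p$ we have $\max|u|\le(p+1)\|u\|$, $\max|u'|\le p^2\max|u|$ and $\|u'\|\le\sqrt3p^2\|u\|$, with maxima over $[-1,1]$. A scalar or matrix polynomial $P$ of degree at most $p$ satisfies Bernstein's inequality $\max_{|z|=1}\|P'\|\le p\max_{|z|=1}\|P\|$.
\item[F2] (Andr\'eief's identity.) $\det\big[\int a_ib_j\,\omega\,dt\big]_{i,j=1}^r=\frac1{r!}\int\det[a_i(t_l)]\det[b_j(t_l)]\prod_l\omega(t_l)\,d\mathbf t$.
\item[F3] (Gantmacher-Krein \cite{Pin}.) A square matrix all of whose minors are positive has positive simple eigenvalues.
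\item[F4] (\cite[Chapter I]{ST}.) If $\mu\neq\nu$ are probability measures on $[-1,1]$ with $I(\mu)$ and $I(\nu)$ finite, then $I(\mu-\nu)<0$. If probability measures $\nu_r$ on $[-1,1]$ tend weakly to $\nu$ and $x_r\to x$, then $\limsup\int\log|x_r-t|\,d\nu_r(t)\le\int\log|x-t|\,d\nu(t)$.
\item[F5] (Mahler \cite{Mah}.) Let $P=\sum c_{rs}\zeta_1^r\zeta_2^s$ have degree at most $d$ in each variable, and let $\log M(P)$ be the mean of $\log|P|$ on $|\zeta_1|=|\zeta_2|=1$. Then $|c_{rs}|\le\binom dr\binom dsM(P)$.
\item[F6] The arcsine measure $d\nu_0=dt/(\pi\sqrt{1-t^2})$ satisfies $\int\log|x-t|\,d\nu_0(t)=-\log2$ for $|x|\le1$. It is the weak limit of $\frac12\phi_i^2\,dt$ as $i\to\infty$.
\end{description}

\subsection{Analysis of the spectral symbol: algebraic structure}

Put $\tilde t=t-1$ for $t\ge0$ and $\tilde t=t+1$ for $t<0$. This is the dual coordinate of the point with main coordinate $t$. Put $\omega_z(t)=\tilde t$ for $t\ge0$ and $\omega_z(t)=z\tilde t$ for $t<0$. From \eqref{RL},
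\[
(g(z)1,v)=(z-1)v(0),\qquad (g(z)u,1)=(z-1)u(0).
\]
So the constants decouple from the other monomials. For $1\le i,j\le p$ the beta integral gives
\begin{equation}\label{B}
B_p(z)_{ij}:=\Big(g(z)\frac{t^i}i,t^j\Big)=\int_{-1}^1t^{i-1}\,\tilde t^{\,j-1}\omega_z\,dt=\frac{(i-1)!\,j!}{(i+j)!}\big((-1)^j-(-1)^iz\big).
\end{equation}
Let $d_p=\det B_p$. Then $\det g(z)$ is a nonzero constant times $(z-1)d_p(z)$. With $H=[1/(i+j)!]_{i,j=1}^p$ and $J=\diag((-1)^i)$, set
\[
A_p(z)=HJ-zJH,\qquad D_p=\det A_p,\qquad\text{so that}\quad d_p=D_p\prod_{i=1}^p(i-1)!\,i! .
\]
We put $d_0=D_0=1$.

Where $g(z)$ is invertible, testing $g(z)u=w$ against the monomials gives
\begin{equation}\label{inv}
g(z)^{-1}w=\frac{(w,1)}{z-1}+S(z)w,
\end{equation}
where
\[
(S(z)w)(x)=\frac12\int_0^x\!\!\int_{-1}^1\mathcal S_z(x',y)\,y\,w(y)\,dy\,dx',\qquad
\mathcal S_z(x,y)=\sum_{i,j=1}^p\big(B_p(z)^{-1}\big)_{ji}\,x^{i-1}y^{j-1}.
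\]
Applying F1 in each variable to the kernel $y\int_0^x\mathcal S_z(x',y)\,dx'$, we obtain
\begin{equation}\label{Snorm}
\|S(z)\|\le\max_{[-1,1]^2}|\mathcal S_z|\le(p+1)^6\|S(z)\| .
\end{equation}

\begin{Lemma}\label{l:zeros}
The polynomial $d_p$ has $p$ simple real zeros, all of sign $(-1)^{p+1}$. For even $p$ it has no zero on the unit circle. For odd $p$ its only zero on the circle is $z=1$.
\end{Lemma}

\begin{proof}
We have $(i-1)!\,j!\,H_{ij}=\int_0^1t^{i-1}(1-t)^jdt$. By F2 and the positivity of generalized Vandermonde determinants, every minor of $H$ of order $r$ is nonzero and has sign $\epsilon_r=(-1)^{r(r-1)/2}$. By Jacobi's formula for the minors of an inverse, those of $JH^{-1}J$ have sign $\epsilon_{p-r}\epsilon_p$. By the Cauchy-Binet formula, those of $V=JH^{-1}JH$ have sign
\[
\epsilon_r\epsilon_{p-r}\epsilon_p=(-1)^{r(p-r)}=(-1)^{r(p+1)}.
\]
Hence F3 applies to $(-1)^{p+1}V$. Since $A_p(z)=HJ(I-zV)$, the first claim follows. The identity $A_p(z)^T=-zA_p(1/z)$ shows that $z\mapsto1/z$ permutes the zeros. The only possible fixed point is $(-1)^{p+1}$, so this point is a zero exactly when $p$ is odd.
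\end{proof}

We write $\Pi_u$ for the orthogonal projector onto the span of $u$.

\begin{Lemma}\label{l:pole}
We have
\begin{equation}\label{pole}
g(z)^{-1}=\frac X{z-1}+Y(z),
\end{equation}
with $Y$ holomorphic near the unit circle. For even $p$, $X=\Pi_1$. For odd $p$, the polynomial $s_p$ exists and is unique, $c_p>0$, $X=\Pi_1\pm c_p^{-1}\Pi_{s_p}$, and
\begin{equation}\label{deriv}
|d_p'(1)|=\frac{p+1/2}{\sqrt{p(p+1)}}\,\big|d_{p-1}(1)\,d_{p+1}(1)\big|^{1/2}.
\end{equation}
In both cases the range of $X$ is $\mathcal N:=\ker g(1)$.
\end{Lemma}

\begin{proof}
The even case follows from \eqref{inv} and Lemma \ref{l:zeros}. Let $p$ be odd. The matrix $A_p(1)$ is skew-symmetric and couples only indices of opposite parity. There are more odd than even indices, so it has a null vector $\alpha$ supported on the odd ones. Since $D_{p-1}(1)\ne0$, the kernel is one-dimensional and we may take $\alpha_p=1$. Put $b_j=\sum_i\alpha_i/(i+j)!$. The equations for $\alpha$ read $b_2=b_4=\dots=b_{p-1}=0$, which is \eqref{sp} for $s_p=p!\sum_i\alpha_it^i/i!$.

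We have $\adj A_p(1)=D_{p-1}(1)\alpha\alpha^T$ and $J\alpha=-\alpha$. Therefore
\begin{equation}\label{Dp}
D_p'(1)=D_{p-1}(1)\,\alpha^TH\alpha .
\end{equation}
This is nonzero by Lemma \ref{l:zeros}, and the residue of $A_p^{-1}$ at $1$ is $\alpha\alpha^T/\alpha^TH\alpha$. Now $A_p(z)_{ij}=(g(z)t^i/i!,t^j/j!)$ and $p!^2\alpha^TH\alpha=\int_0^1s_p'(t)s_p(1-t)\,dt$. So the residue of $S$ is $\pm c_p^{-1}\Pi_{s_p}$, which gives $X$. Note that $s_p\perp1$.

It remains to prove \eqref{deriv}. By symmetry in $i$ and $j$,
\[
\alpha^TH\alpha=\sum_{i,j}\alpha_i\alpha_j\frac{i+j+1}{(i+j+1)!}=\sum_j(2j+1)\alpha_jb_{j+1}=(2p+1)b_{p+1}.
\]
In $A_{p+1}(1)$, replace the $p$-th basis vector by $(\alpha,0)$ in both rows and columns. The determinant is unchanged. The $p$-th row and column now vanish, except for the entries $\pm2b_{p+1}$ in position $p+1$. Hence $D_{p+1}(1)=4b_{p+1}^2D_{p-1}(1)$. With \eqref{Dp} this gives $|D_p'(1)|=(p+\frac12)|D_{p-1}(1)D_{p+1}(1)|^{1/2}$. Restoring the factorials yields \eqref{deriv}.
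\end{proof}

Applying F2 to the determinant of \eqref{B} and to its cofactors gives
\begin{align}
d_p(z)&=\frac1{p!}\int_{[-1,1]^p}\Delta(\mathbf t)\Delta(\tilde{\mathbf t})\prod_i\omega_z(t_i)\,d\mathbf t,\label{heine1}\\
d_p(z)\,\mathcal S_z(x,y)&=\frac1{(p-1)!}\int_{[-1,1]^{p-1}}\Delta(\mathbf t)\Delta(\tilde{\mathbf t})\prod_i(x-t_i)(y-\tilde t_i)\,\omega_z(t_i)\,d\mathbf t .\label{heine2}
\end{align}
For the second formula, expand the Vandermonde determinants $\Delta(\mathbf t,x)$ and $\Delta(\tilde{\mathbf t},y)$ in powers of $x$ and $y$.

On the set where exactly $r$ of the $t_i$ are negative, the integrand of \eqref{heine1} is $z^r$ times a function of constant sign. So the sum of the moduli of the coefficients of $d_p$ is
\[
Z_p:=\frac1{p!}\int_{[-1,1]^p}|\Delta(\mathbf t)\Delta(\tilde{\mathbf t})|\prod_i|\tilde t_i|\,d\mathbf t,\qquad Z_0:=1.
\]
Since all zeros of $d_p$ have sign $(-1)^{p+1}$, it follows that
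\begin{equation}\label{Z}
Z_p=|d_p((-1)^p)| .
\end{equation}

\subsection{Analysis of the spectral symbol: an equilibrium problem}

For large $p$, the points $t_i$ in these integrals are distributed according to the following measure.

\begin{Lemma}\label{l:eq}
There is a probability measure $d\mu=\varrho\,dt$ on $[-1,1]$, invariant under $t\mapsto-t$ and $t\mapsto\tilde t$, with $\varrho\in L^2$ and $\varrho>0$ a.e., such that $U(x)=\int\log|x-t|\,d\mu(t)$ is continuous, even, and increasing on $[0,1]$. For a constant $\ell$,
\[
U(t)+U(\tilde t)=\ell\quad\text{on }[-1,1],\qquad 2U(1)-\ell=\tfrac12\log\Gamma .
\]
\end{Lemma}

\begin{proof}
\emph{The conformal map.} Let $Q$ be the open first quadrant and let $\Omega=Q\cup(0,1)\cup(1-Q)$. This is a simply connected polygon with interior angles $3\pi/2$ at $0$ and $1$, and two ends of opening $\pi/2$. Let $\psi$ map the upper half-plane conformally onto $\Omega$, sending $\infty$ to the end of $Q$ and $0$ to the end of $1-Q$. After a dilation of the variable, the Schwarz-Christoffel formula reads
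\[
\psi'(w)=\tfrac12(w+a)^{1/2}(w-b)^{1/2}w^{-3/2},\qquad\psi(-a)=0,\quad\psi(b)=1,
\]
for some $a,b>0$. Let $W=\psi^{-1}$, so that $W(\zeta)\sim\zeta^2$ at infinity in $Q$. The conformal map $\zeta\mapsto-ab/W(1-\zeta)$ of $\Omega$ onto the upper half-plane agrees with $W$ at the four vertices. Hence
\begin{equation}\label{WW}
W(\zeta)W(1-\zeta)=-ab .
\end{equation}
The function $(2w\psi')^2=w+a-b-ab/w$ has positive imaginary part, and $2w\psi'\sim\sqrt w$ at infinity. So $w\psi'$ takes values in $Q$, and $W'/W$ takes values in the open fourth quadrant. Along $(0,1)$, therefore, $|W|$ increases from $a$ to $b$ and $\arg W$ decreases from $\pi$ to $0$.

\emph{The measure.} Put $\varrho(t)=-\frac1{2\pi}\frac d{dt}\arg W(t)>0$ on $(0,1)$ and extend it evenly. It has integral $1$, and $\varrho(t)=\varrho(1-t)$ on $(0,1)$ by \eqref{WW}. At distance $\delta$ from the corners $0$ and $1$ we have $W'=O(\delta^{-1/3})$. Thus $\varrho\in L^2$, and $U$ is continuous on $\mathbb C$.

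The function $W|_Q$ is real on $(1,\infty)$ and on the positive imaginary axis. By reflection it extends to an even, zero-free holomorphic function on $\mathbb C\setminus[-1,1]$. For this extension, $W'/(2W)\sim1/\zeta$ at infinity, and its boundary values at $t\pm\ii0$ are conjugate, with imaginary parts $\mp\pi\varrho(t)$. Cauchy's formula gives $W'/(2W)=\int(\zeta-t)^{-1}d\mu(t)$. Hence $U=\frac12\log|W|$. It follows that $U$ increases on $[0,1]$, that $U(t)+U(\tilde t)=\frac12\log(ab)=:\ell$, and that $2U(1)-\ell=\frac12\log(b/a)$.

\emph{The ratio $b/a$.} The function $\chi=\psi+2w\psi'$ has derivative
\[
\chi'(w)=\frac{2w+a-b}{2\sqrt{w(w+a)(w-b)}},
\]
so it is continuous at $0$. It is real on $(-a,0)$, which $\psi$ maps onto the negative axis, and $\chi(b)=1$. Thus $\chi(b)-\chi(0)$ is real. But $\chi'$ is purely imaginary on $(0,b)$, and so
\[
\int_0^b\frac{2(w+a)-(a+b)}{\sqrt{w(w+a)(b-w)}}\,dw=0 .
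\]
With $w=b\cos^2\varphi$ and $m=b/(a+b)$, this becomes $2\mathbf E(m)=\mathbf K(m)$. Hence $b/a=\Gamma$.
\end{proof}

Let $\mathbf P_r$ be the probability measure on $[-1,1]^r$ with density $|\Delta(\mathbf t)\Delta(\tilde{\mathbf t})|\prod_i|\tilde t_i|/(r!Z_r)$, and put
\[
\Psi_r(x,y)=\int\prod_{i=1}^r|x-t_i|\,|y-\tilde t_i|\,d\mathbf P_r .
\]

\begin{Lemma}\label{l:gas}
Uniformly on $[-1,1]^2$, $\Psi_r(x,y)\le e^{r(U(x)+U(y))+o(r)}$. Moreover $Z_{r+1}/Z_r=e^{r\ell+o(r)}$.
\end{Lemma}

\begin{proof}
By Lemma \ref{l:eq}, $2I(\mu)=\ell$ and the number $\gamma=\int\log(|\tilde t|/\varrho)\,d\mu$ is finite. Jensen's inequality with respect to $\mu^{\otimes r}$ gives
\begin{equation}\label{jensen}
\log(r!Z_r)\ge\tbinom r2\ell+r\gamma .
\end{equation}
Fix $\varepsilon>0$. Call $\mathbf t$ \emph{bad} if $\prod_i|x-t_i|$ or $\prod_i|x-\tilde t_i|$ exceeds $e^{r(U(x)+\varepsilon)}$ for some $x\in[-1,1]$. We claim that, for some $c>0$ and all large $r$, every bad $\mathbf t$ satisfies
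\[
\log|\Delta(\mathbf t)\Delta(\tilde{\mathbf t})|\le(\ell/2-2c)r^2 .
\]

Suppose not. Then there is a sequence of bad points, with $r\to\infty$, along which $\liminf 2r^{-2}\log|\Delta(\mathbf t)\Delta(\tilde{\mathbf t})|\ge\ell$. We may assume that the empirical measures of the $t_i$ and of the $\tilde t_i$ converge weakly to $\nu$ and $\tilde\nu$. Replace $\log$ by $\max(\log,-M)$, let $r\to\infty$ and then $M\to\infty$. This gives $I(\nu)+I(\tilde\nu)\ge\ell$, so both terms are finite. Since $U$ is continuous and $U(t_i)+U(\tilde t_i)=\ell$, we also have $\int U\,d\nu+\int U\,d\tilde\nu=\ell$. Therefore
\[
I(\nu-\mu)+I(\tilde\nu-\mu)=I(\nu)+I(\tilde\nu)-2\ell+\ell\ge0 .
\]
The first part of F4 gives $\nu=\tilde\nu=\mu$. The second part, with the continuity of $U$, then contradicts badness. This proves the claim.

By the claim and \eqref{jensen}, the bad set has probability at most $e^{-cr^2}$ for large $r$. Hence
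\[
\Psi_r(x,y)\le e^{r(U(x)+U(y)+2\varepsilon)}+4^re^{-cr^2},
\]
which proves the first assertion. Next,
\[
(r+1)\frac{Z_{r+1}}{Z_r}=\int_{-1}^1\Psi_r(x,\tilde x)\,|\tilde x|\,dx .
\]
This is at most $e^{r\ell+o(r)}$ by the first assertion. It is at least $e^{r\ell+\gamma}$, because for each $\mathbf t$ Jensen's inequality with respect to $\mu$ gives
\[
\int_{-1}^1|\tilde x|\prod_i|x-t_i|\,|\tilde x-\tilde t_i|\,dx\ge\exp\Big(\gamma+\sum_i\big(U(t_i)+U(\tilde t_i)\big)\Big)=e^{r\ell+\gamma}.\qedhere
\]
\end{proof}

\subsection{A focus on the smallest eigenvalue function}

The integrals \eqref{heine1} and \eqref{heine2} have complex integrands, so we must control cancellation. Put $\varpi(z)=1$ for even $p$ and $\varpi(z)=|z-1|$ for odd $p$.

\begin{Lemma}\label{l:det}
Uniformly on $|z|=1$, $|d_p(z)|=e^{o(p)}\varpi(z)Z_p$.
\end{Lemma}

\begin{proof}
Let $p=2m$. The zeros of $d_p$ are negative, so $|d_p(-1)|\le|d_p(z)|\le|d_p(1)|=Z_p$. Put $h_c=\big|\det[1/(2i+2j+c)!]_{i,j=0}^{m-1}\big|$ for $c=2,3,4$. Sorting the indices by parity gives
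\[
|D_p(1)|=2^ph_3^2,\qquad|D_p(-1)|=2^ph_2h_4 .
\]
Apply F2 to the integrals $\int_0^1t^{2i+c-1}(1-t)^{2j}dt$. The product of the two Vandermonde determinants has constant sign. Hence
\[
h_c\prod_{i<m}(2i+c-1)!=\int_{[0,1]^m}(t_1\cdots t_m)^{c-1}d\sigma
\]
for a positive measure $\sigma$ independent of $c$. By the Cauchy-Schwarz inequality,
\[
\frac{|d_p(-1)|}{|d_p(1)|}=\frac{h_2h_4}{h_3^2}\ge\prod_{i=0}^{m-1}\frac{2i+2}{2i+3}\ge\frac1{\sqrt{p+1}} .
\]

Let $p$ be odd. The zeros are positive, so $|d_p'(1)|\le|d_p(z)/(z-1)|\le Z_p/2$. By \eqref{deriv}, \eqref{Z} and Lemma \ref{l:gas}, $|d_p'(1)|\ge(Z_{p-1}Z_{p+1})^{1/2}=e^{o(p)}Z_p$.
\end{proof}

\begin{Theorem}\label{th:symbol}
Uniformly for $|z|=1$, $z\ne1$,
\begin{equation}\label{Srate}
\varpi(z)\|S(z)\|=\Gamma^{p/2+o(p)},
\end{equation}
and
\begin{equation}\label{ginv}
\frac15\Big(\frac1{|z-1|}+\|S(z)\|\Big)\le\lambda_1(f_1(\theta))^{-1/2}\le\frac1{|z-1|}+\|S(z)\| .
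\end{equation}
Moreover $\beta_p:=\max_{|z|=1}\|Y(z)\|\le\Gamma^{p/2+o(p)}$, and $c_p=\Gamma^{-p/2+o(p)}$ for odd $p$.
\end{Theorem}

Since $\lambda_1(f)=\sum_i\lambda_1(f_1(\theta_i))$, the smallest eigenvalue function vanishes only at the origin of $[-\pi,\pi]^k$, and its zero has order two, for every $k$ and $p$.

\begin{proof}
\emph{Upper bound in \eqref{Srate}.} By \eqref{heine2}, $|d_p(z)\mathcal S_z|\le Z_{p-1}\Psi_{p-1}$. Lemmas \ref{l:gas} and \ref{l:det} then give, on $[-1,1]^2$,
\begin{equation}\label{Phi}
\Phi(x,y):=\log\big|\varpi(z)\mathcal S_z(x,y)\big|-p\big(U(x)+U(y)-\ell\big)\le o(p).
\end{equation}
Since $U(x)+U(y)-\ell\le\frac12\log\Gamma$, the bound follows from \eqref{Snorm}.

\emph{Lower bound in \eqref{Srate}.} For odd $p$, the last diagonal entry of $B_p^{-1}$ is $d_{p-1}/d_p$. For even $p$, the trailing $2\times2$ block of $B_p^{-1}$ has determinant $d_{p-2}/d_p$, by Jacobi's formula. In both cases Lemmas \ref{l:gas} and \ref{l:det} provide $i,j\in\{p-1,p\}$ with
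\[
\varpi(z)\,|(B_p(z)^{-1})_{ji}|\ge e^{-p\ell+o(p)} .
\]
The polynomial
\[
(4\zeta_1\zeta_2)^{p-1}\,\mathcal S_z\Big(\frac{\zeta_1+\zeta_1^{-1}}2,\frac{\zeta_2+\zeta_2^{-1}}2\Big)
\]
has degree at most $2p-2$ in each variable. Its coefficient of $\zeta_1^{p-i}\zeta_2^{p-j}$ is $2^{2p-i-j}(B_p^{-1})_{ji}$. So F5 gives
\[
\iint\log|\varpi\,\mathcal S_z|\,d\nu_0\,d\nu_0\ge-p\ell-2p\log2+o(p).
\]
By F6, $\int U\,d\nu_0=-\log2$. Hence $\iint\Phi\,d\nu_0\,d\nu_0\ge o(p)$. Together with \eqref{Phi}, this shows that for each fixed $\delta\in(0,1)$ the supremum of $\Phi/p$ over $[1-\delta,1]^2$ tends to $0$, uniformly in $z$. Therefore
\[
\liminf_{p\to\infty}\ \inf_z\ \frac1p\log\max_{[-1,1]^2}|\varpi\,\mathcal S_z|\ge2U(1-\delta)-\ell .
\]
Let $\delta\to0$ and use \eqref{Snorm}.

\emph{Proof of \eqref{ginv}.} The middle term is $\|g(z)^{-1}\|$, so the upper bound follows from \eqref{inv}. The polynomial $u=\frac12(z+1)+\frac12(z-1)t$ has $\|u\|^2\ge\frac13$ and $u(1)=zu(-1)$. By \eqref{RL}, $\|g(z)u\|\le|z-1|$. Thus $|z-1|^{-1}\le\sqrt3\|g^{-1}\|$, and then $\|S\|\le(1+\sqrt3)\|g^{-1}\|$ by \eqref{inv}. Add these two inequalities.

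\emph{The constants $\beta_p$ and $c_p$.} For even $p$ we have $Y=S$. For odd $p$, letting $z\to1$ in \eqref{Srate} gives the formula for $c_p$. Also, $(z-1)S(z)$ is the quotient of the polynomials $d_pS$ and $d_p/(z-1)$, both of degree less than $p$. The denominator has modulus $e^{o(p)}Z_p$ on the whole circle. By \eqref{Srate} and Bernstein's inequality, the derivative of the quotient has norm at most $\Gamma^{p/2+o(p)}$ there. Since $Y(z)$ is its difference quotient between $z$ and $1$, the bound on $\beta_p$ follows.
\end{proof}

\subsection{Spectral analysis of $K_N$: extremal eigenvalues}

Write $T_n=T_n(f_1)$. Its quadratic form is $\|Gq\|^2$ on pressures supported in $n$ consecutive cells. Up to a permutation, $T_{\mathbf n}(f)$ is the Kronecker sum of $k$ copies of $T_n$. By (B), $K_N\ge T_{\mathbf n}(f)$, and the principal submatrix of $K_N$ on the interior cells is $T_{\mathbf n-\mathbf 2}(f)$. Hence
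\begin{equation}\label{sandwich}
\lambda_j(T_{\mathbf n}(f))\le\lambda_j(K_N)\le\lambda_j(T_{\mathbf n-\mathbf 2}(f)),
\end{equation}
each inequality holding whenever its terms are defined.

Let $\Theta$ be the inverse of $X|_{\mathcal N}$. On sequences $a=(a_i)$ with values in $\mathcal N$ and support in $1\le i\le n$, consider the form
\[
\mathcal E(a)=\sum_i\|\Theta(a_{i+1}-a_i)\|^2 .
\]
Its eigenvectors are discrete sines. Its eigenvalues $\tau_1\le\tau_2\le\cdots$ are the numbers $4\sin^2\frac{\pi l}{2n+2}$, $1\le l\le n$, together with $c_p^2$ times these numbers when $p$ is odd.

\begin{Lemma}\label{l:toep}
\begin{enumerate}
\item For all $n$, $p$ and $j\le n\dim\mathcal N$, we have $\lambda_j(T_n)\ge(\tau_j^{-1/2}+\beta_p)^{-2}$.
\item For fixed $p$ and $j$, $\lambda_j(T_n)/\tau_j\to1$ as $n\to\infty$.
\item Let $n\ge p+1$. Then $\lambda_1(T_n)\le\min(10n^{-2},\Gamma^{-p+o(p)})$ for even $p$, and $\lambda_1(T_n)\le n^{-2}\Gamma^{-p+o(p)}$ for odd $p$.
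\end{enumerate}
\end{Lemma}

\begin{proof}
1. Let $q$ be supported in $1\le i\le n$. Then $w=Gq$ is supported in $0\le i\le n$. By \eqref{pole}, the function
\[
\hat a:=\frac{X\hat w}{z-1}=\hat q-Y\hat w
\]
is bounded on the circle. So $X\hat w$ is divisible by $z-1$, and $a$ is an $\mathcal N$-valued sequence supported in $1\le i\le n$. It depends linearly on $q$ and satisfies $a_{i+1}-a_i=Xw_i$. As $\Theta X$ is an orthogonal projector, $\mathcal E(a)\le\|w\|^2$.

Require $a$ to be orthogonal to the first $j-1$ eigenvectors of $\mathcal E$. This defines a space of pressures of codimension at most $j-1$, on which
\[
\|q\|\le\|a\|+\beta_p\|w\|\le(\tau_j^{-1/2}+\beta_p)\|Gq\| .
\]
The max-min principle gives the claim.

2. The lower bound follows from part 1. Let $a$ be a unit vector in the span of the first $j$ eigenvectors of $\mathcal E$ for $n-1$ cells, extended by zero. Its first differences have norm $O(n^{-1})$ and its second differences have norm $O(n^{-3/2})$. Put
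\[
\hat q=\hat a+(z-1)Y(1)\Theta\hat a .
\]
Then $q$ is supported in $n$ cells and $\|q\|=1+O(n^{-1})$. By \eqref{pole},
\[
g\hat q=(z-1)\Theta\hat a+(z-1)\,g\,\big(Y(1)-Y(z)\big)\Theta\hat a .
\]
Hence $\|Gq\|\le\mathcal E(a)^{1/2}+O(n^{-3/2})$, and the min-max principle gives the upper bound.

3. Let $P\neq0$ be a scalar polynomial of degree at most $n-p-1$. For $0\le i\le p$, the pressure with $\hat q=P(z)\adj g(z)\,\phi_i$ is supported in $n$ consecutive cells, and $g\hat q=P(\det g)\phi_i$. Sum the inequalities $\lambda_1(T_n)\|q\|^2\le\|Gq\|^2$ over $i$. Since the Frobenius norm of $\adj g$ is at least $|\det g|\,\|g^{-1}\|$, we get
\begin{equation}\label{adj}
\lambda_1(T_n)\int|P\det g|^2\,\|g^{-1}\|^2\,d\theta\le(p+1)\int|P\det g|^2\,d\theta .
\end{equation}

For even $p$, take $P=1$. Theorem \ref{th:symbol} gives $\lambda_1(T_n)\le\Gamma^{-p+o(p)}$. Next let $q$ be the parabola that vanishes at both ends of the $n$ cells, extended by zero. It is continuous, so $Gq$ is an orthogonal projection of $q'$, and $\|Gq\|^2\le\|q'\|^2=10n^{-2}\|q\|^2$.

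For odd $p$, Lemma \ref{l:det} shows that $|\det g|$ equals $e^{o(p)}|z-1|^2$ times a factor independent of $z$. So \eqref{adj} and Theorem \ref{th:symbol} give
\[
\lambda_1(T_n)\le\Gamma^{-p+o(p)}\,\frac{\int|(z-1)^2P|^2d\theta}{\int|(z-1)P|^2d\theta}.
\]
Take $P=(1+z+\dots+z^{M-1})^3$ with $M=\lceil(n-p)/3\rceil$. The squares of the coefficients of $(z-1)^2P$ add up to $6M$. The first $M$ coefficients of $(z-1)P$ are $-1,\dots,-M$. The quotient is therefore at most $18/M^2$. Finally, $M\ge n/(3p+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{sandwich}, $k\lambda_1(T_n)\le\lambda_1(K_N)\le k\lambda_1(T_{n-2})$. We have $\tau_1^{-1/2}\le(n+1)/2$ for even $p$, and $\tau_1^{-1/2}\le\max(1,c_p^{-1})(n+1)/2$ for odd $p$. Part 1 of Lemma \ref{l:toep} and Theorem \ref{th:symbol} give the upper bounds on $\lambda_*^{-1}$ for every $n$. Part 3 gives the lower bounds when $n-2\ge p+1$.

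In the periodic case, $f$ is singular only at the origin, where its kernel is $\mathcal N^{\otimes k}$. This gives the dimension of the kernel. By the Kronecker structure, $\lambda_*$ is the smallest nonzero eigenvalue of the matrices $f_1(2\pi r/n)$, $0\le r<n$. For $r\ne0$ we have $|z-1|\ge4/n$, and for $r=1$ we have $|z-1|\le2\pi/n$. By Theorem \ref{th:symbol}, the minimum over $r\ne0$ satisfies the stated bounds. For $r=0$, the constant term of $g^{-1}g=I$ at $z=1$ reads $XR+Y(1)g(1)=I$. So $\|u\|\le\beta_p\|g(1)u\|$ for $u\perp\mathcal N$, and the nonzero eigenvalues of $f_1(0)$ are at least $\beta_p^{-2}$. Including them preserves the bounds.

Both matrices have a diagonal entry that is at least $\|R1\|^2+\|L1\|^2\ge2$. By F1, $\|R\|$ and $\|L\|$ are $O(p^2)$. With (B) this gives $2\le\lambda_{\max}\le Cp^4$, and the formulas for the condition number follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:low}]
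The $j$-th eigenvalue of the Kronecker sum $T_{\mathbf n}(f)$ depends continuously and homogeneously on the first $j$ eigenvalues of $T_n$. So the limit follows from part 2 of Lemma \ref{l:toep} and \eqref{sandwich}. The statements on $c_p$ are contained in Lemma \ref{l:pole} and Theorem \ref{th:symbol}.
\end{proof}

\subsection{Spectral analysis of $K_N$: distribution for large degree}

Polynomials resolve higher frequencies near the ends of a cell than near its centre, and the ends of a main cell are centres of dual cells. Some pressure oscillations are therefore almost invisible to the velocity space. The next two lemmas count the invisible and the visible ones.

\begin{Lemma}\label{l:small}
For every $\varepsilon>0$ there is $c>0$ such that, for large $p$ and all $|z|=1$, at least $(\frac13-2\varepsilon)(p+1)$ singular values of $g(z)$ are at most $e^{-cp}$.
\end{Lemma}

\begin{proof}
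Fix a small $\delta>0$. Put $r=\lceil\delta p\rceil$ and $\Sigma=\{\frac12+\delta\le|t|\le1\}$. The form $\frac12\int_\Sigma|h|^2$ on $\PP_{p-r}$ has eigenvalues in $[0,1]$. By F6 their mean tends to $\nu_0(\Sigma)$, which tends to $\frac23$ as $\delta\to0$. The proportion of eigenvalues that are at least $\delta$ is at least this mean minus $\delta$.

Let $\mathcal A$ consist of the polynomials $u=t^rh$, with $h$ in the span of the corresponding real eigenvectors. For small $\delta$ and large $p$, $\dim\mathcal A\ge(\frac23-\varepsilon)(p+1)$. For $u\in\mathcal A$,
\[
\|u\|\ge\sqrt\delta\,(\tfrac12+\delta)^r\|h\|,\qquad\max_{|t|\le1/2}|u|\le2^{-r}(p+1)\|h\| .
\]
So $u$, and by F1 also $u'$, is exponentially small on $[-\frac12,\frac12]$ relative to $\|u\|$. In every product in \eqref{RL}, one factor is evaluated in this interval, and the other is polynomially bounded by F1. Hence, for some $c>0$ and large $p$,
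\[
|(g(z)u,\bar v)|\le e^{-cp}\|u\|\,\|v\|,\qquad u,v\in\mathcal A .
\]
It follows that $\|g(z)u\|\le e^{-cp}\|u\|$ on $\{u\in\mathcal A:g(z)u\in\mathcal A\}$. This space has dimension at least $2\dim\mathcal A-(p+1)$.
\end{proof}

\begin{Lemma}\label{l:bulk}
For any sequence $z_p$ on the unit circle, the empirical measure of the singular values of $g(z_p)/(2p)$ tends weakly to $\mathfrak m$.
\end{Lemma}

\begin{proof}
Put $\vartheta(t)=(1-\min(t^2,\tilde t^2))^{-1/2}$. The absolutely continuous part of $\mathfrak m$ has density $\frac1\pi|\{t\in[-1,1]:\vartheta(t)\ge\eta\}|$ and mass $\frac1\pi\int_{-1}^1\vartheta\,dt=\frac23$.

Fix $\varepsilon\in(0,1)$ and finitely many disjoint closed intervals $\Lambda\subset(-1,0)\cup(0,1)$. For each, put $l_\Lambda=(1-\varepsilon)|\Lambda|$ and choose a real smooth $\chi_\Lambda$, supported in $\Lambda$, with $\sum_{j\in\mathbb Z}\chi_\Lambda(t+jl_\Lambda)^2=2/l_\Lambda$. Then the functions
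\[
h(t)=\chi_\Lambda(t)e^{\ii\xi t},\qquad\xi\in\frac{2\pi}{l_\Lambda}\mathbb Z,\quad|\xi|\le(1-\varepsilon)\,p\min_\Lambda\vartheta,
\]
are orthonormal.

The Chebyshev coefficient of $h$ of index $j>p$ is an integral with amplitude $\chi_\Lambda(\cos\varphi)$ and phase $\xi\cos\varphi-j\varphi$. On the support, the first derivative of the phase has modulus at least $\varepsilon j$, and the higher derivatives are $O(j)$. Repeated integration by parts shows that the coefficient decays faster than any power of $j$, uniformly in $\xi$. So there is $u\in\PP_p$ with $\|u-h\|_{C^1}=O(p^{-\infty})$. The same argument applies to $h''$, and to $h'$ written in the coordinate $\tilde t$.

If $\Lambda\subset(0,1)$, then \eqref{RL} gives $gu=2h'(\cdot+1)+O(p^{-\infty})$. If $\Lambda\subset(-1,0)$, it gives $gu=2zh'(\cdot-1)+O(p^{-\infty})$. In both cases a second use of \eqref{RL} and an integration by parts give, in norm,
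\[
g^*gu=-4h''+O(p^{-\infty})=4\xi^2u+O(p).
\]
Orthonormalize these $O(p)$ polynomials, which changes them by $O(p^{-\infty})$, and complete them to an orthonormal basis. In this basis $g^*g/(4p^2)$ is within $O(p^{-1/2})$, in norm, of a Hermitian block diagonal matrix whose first block is $\diag(\xi^2/p^2)$. By Weyl's inequality, every vague limit point of the empirical measures dominates the measure with density
\[
\frac1\pi\sum_\Lambda l_\Lambda\,\mathbf 1\big\{0\le\eta\le(1-\varepsilon)\min_\Lambda\vartheta\big\}.
\]
Let $\varepsilon\to0$ and let the intervals become short and exhaust $[-1,1]$ in measure. Then the limit point dominates the absolutely continuous part of $\mathfrak m$. By Lemma \ref{l:small} it also has an atom of mass at least $\frac13$ at $0$. Its total mass is at most $1$, so it equals $\mathfrak m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:weyl}]
The eigenvalues of $f(\theta)$ are the sums $\sigma_1^2+\dots+\sigma_k^2$, where $\sigma_i$ runs over the singular values of $g(e^{-\ii\theta_i})$. Lemmas \ref{l:small} and \ref{l:bulk} therefore give both statements for $f(\theta)$, uniformly in $\theta$. Hence they hold for $C_{\mathbf n}(f)$, uniformly in $n$. The nonzero rows of $K_N-C_{\mathbf n}(f)$ belong to boundary cells, so its rank is at most $2kN/n$. By interlacing, the eigenvalue counting functions of the two matrices differ by at most this number.
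\end{proof}

\subsection{Further variations}\label{ss:var}

Consider another tensor product basis, with one-dimensional mass matrix $\mathbf M$. The pressure matrix changes by a congruence, so each eigenvalue is multiplied by a number between $\lambda_{\min}(\mathbf M)^k$ and $\lambda_{\max}(\mathbf M)^k$. For fixed $p$, the condition number therefore has order $n^2$ in every such basis.

For the Gauss-Legendre nodal basis used in \cite{FD}, $\mathbf M$ is diagonal, and its entries lie in $[(p+1)^{-2},1]$ by F1. So the formulas for the condition number in Theorem \ref{th:main}, and the count of exponentially small eigenvalues in Theorem \ref{th:weyl}, hold in that basis as well. For equispaced nodes $\mathbf M$ is itself badly conditioned, and we make no claim about the rate in $p$.

\section{Numerical examples}\label{s:num}

Nothing in this section is used in the proofs. Up to constant factors,
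\[
d_1=z-1,\qquad d_2=z^2+14z+1,\qquad d_3=(z-1)(z^2-178z+1),
\]
in agreement with Lemma \ref{l:zeros}.

For $p=2$ the eigenvalues of $f_1(0)$ are $0,15,15$, and $\lambda_1(f_1(\theta))\sim\theta^2$ by \eqref{pole}. The nodal basis of \cite{DFFMST} has $\det\mathbf M=1/135$. In that basis, and for $k=2$,
\[
\det f(\theta)\sim\frac{15^4\,30^4}{135^6}\,|\theta|^2=\frac{400}{59049}\,|\theta|^2 .
\]
The diagonal entries of the Hessian at the origin are thus $800/59049\approx0.013548$. This agrees with the value $53/3912\approx0.013548$ computed numerically in \cite{DFFMST}.

The first spurious modes are $s_1=t$, $s_3=t^3-\frac3{10}t$ and $s_5=t^5-\frac{65}{99}t^3+\frac{25}{462}t$. Table \ref{tab} lists the constants $c_p$. Already for $p=5$, the lowest limit in Theorem \ref{th:low} is spurious and equals about $0.187\,k\pi^2$. The last row suggests that $c_p\Gamma^{p/2}$ has order $p^{3/2}$, which we have not proved.

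\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$p$&1&3&5&7\\
\hline
$c_p$&$3/2$&$77/74$&$0.432$&$0.146$\\
$c_p\,\Gamma^{p/2}(p+\frac12)^{-3/2}$&$1.78$&$1.65$&$1.65$&$1.66$\\
\hline
\end{tabular}
\caption{The constants of the spurious branch.}\label{tab}
\end{table}

\section{Conclusions}\label{s:concl}

On uniform Cartesian grids, the quadratic conditioning found in \cite{DFFMST} for $k=p=2$ holds for every fixed degree and dimension. The dependence on the degree is exponential, with the exact base $\Gamma$. It enters additively for even $p$ and multiplicatively for odd $p$, where the symbol has additional null vectors at the origin.

Three questions remain open here: the size of the factors $e^{o(p)}$, the sharp rate for pressure boundary conditions when $n<p+3$, and the behaviour on nonuniform grids. Our results concern spectra. Their effect on the number of conjugate gradient iterations also depends on how strongly the right-hand side excites the small eigenvalues.

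\end{document}
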